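\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning sparsity-promoting regularizers\\ under Gaussian noise can be arbitrarily slow}
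\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria proved convergence rates for learning the synthesis operator of an $\ell^1$ regularizer by empirical risk minimization. They assume bounded noise, and describe this as a matter of convenience. We show that their rates have no extension to Gaussian noise. For every injective infinite-dimensional problem in their framework and every bounded prior, we construct a class on which empirical risk minimization converges more slowly than any prescribed sequence. The class is of the type they propose: a convex set of compact perturbations of an orthonormal basis, with an arbitrarily fast decay. The fault lies with the estimator, since a rule that averages over the noise and uses only the ground truths attains the rate $m^{-1/2}$ on every bounded class. Finally, if only the covariance of the noise is known, no positive tail bound on its norm can replace boundedness: even a scalar regularization parameter may admit no consistent learning rule.
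\end{abstract}

\section{Problem formulation and main contributions}\label{sec:intro}

Let $A\colon X\to Y$ be a bounded linear operator between real separable Hilbert spaces. We wish to recover $x$ from
\begin{equation}
y=Ax+\eps
\end{equation}
in the statistical setting of Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria \cite{source}. The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
The space $X$ is infinite-dimensional, $A$ is injective, and:
\begin{itemize}
\item $x$ is a random variable with $\|x\|\le Q_0$ almost surely;
\item $\eps$ is centered, square-integrable and independent of $x$, and its covariance $\Se$ is known and injective;
\item $\Im A\subset\Im\Se$, and $\Se^{-1}A$ is compact.
\end{itemize}
\end{assumption}

We call a bounded operator $B\colon\ell^2\to X$ \emph{admissible} if it is injective on finitely supported sequences. It defines the reconstruction map
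\begin{equation}\label{eq:inner}
R_B(y)=B\,\argmin_{u\in\ell^2}\Big\{\frac12\|\Se^{-1/2}ABu\|^2-\ip{y}{\Se^{-1}ABu}+\|u\|_{1}\Big\}.
\end{equation}
Given independent copies $(x_j,y_j)$ of $(x,y)$, the expected loss and the empirical risk are
\[
L(B)=\E\|R_B(y)-x\|^2,\qquad \wh L(B)=\frac1m\sum_{j=1}^m\|R_B(y_j)-x_j\|^2 .
\]
Let $B^\star$ and $\wh B$ minimize $L$ and $\wh L$ over a compact class $\cB$ of admissible operators. Suppose that the covering numbers of $\cB$ satisfy $\log\mathcal N(\cB,r)\le Cr^{-1/s}$, and that \emph{the noise is almost surely bounded}. Then, by \cite[Corollary 3.3]{source}, the excess risk satisfies, with high probability,
\begin{equation}\label{eq:rate}
L(\wh B)-L(B^\star)\lesssim m^{-\frac{s}{2s+1}} .
\end{equation}
The first example treated in \cite[Section 4.1]{source} is the class of compact perturbations
\begin{equation}\label{eq:class}
\cB(B_0,E)=\{B_0(\Id+ETE):\ T\in\mathcal L(\ell^2),\ \|T\|\le1\}.
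\end{equation}
We take $B_0$ unitary, and $E$ compact and positive semidefinite with $\|E\|\le\frac12$. The injectivity constraints imposed in \cite{source} then hold automatically, with constants $\frac34$, and the class is convex and compact. If the eigenvalues of $E$ decay faster than every power, \cite[Proposition 4.2]{source} yields \eqref{eq:rate} for every $s$.

\subsection*{Motivation}

Gaussian noise is unbounded, so \eqref{eq:rate} does not cover it. It is nevertheless the standard model. All the experiments in \cite{source} use it, and \cite[Appendix A]{source} explains how to fit white noise into the framework. For instance, Assumption~\ref{ass} holds for deconvolution on the circle in Gaussian white noise, provided that the Fourier coefficients of the kernel are nonzero and $O(|k|^{-r})$ with $r>\frac12$. In \cite[Section 3]{source}, boundedness is presented as a convenience, with a pointer to techniques for sub-Gaussian variables. One would thus expect \eqref{eq:rate} to survive, up to logarithms.

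However, boundedness also has a structural effect on \eqref{eq:inner}: bounded data activate only finitely many columns of $B$, uniformly over $\cB$ \cite[proof of Proposition 2.10]{source}. Gaussian data can activate infinitely many columns, including pairs that an ill-posed operator can barely tell apart. We show that this destroys every rate.

\subsection*{Main contribution of this paper}

We prove the following results, of which the first is the main one.
\begin{enumerate}
\item Under Gaussian noise, $\wh B$ is consistent but has no rate. For \emph{every} $A$, $\Se$ and prior satisfying Assumption~\ref{ass}, and every sequence $a_m\to0$, there is a class \eqref{eq:class} on which, almost surely, all empirical minimizers have excess risk at least $a_m$ for infinitely many $m$. The eigenvalues of $E$ may decay as fast as desired (Theorem~\ref{thm:main} in Section~\ref{sec:main}).
\item Under Gaussian noise, an unsupervised rule attains the rate $m^{-1/2}$ on every bounded class, and in particular on the classes just described (Theorem~\ref{thm:unsup} in Section~\ref{sec:rules}).
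\item If one knows only $\Se$ and a positive tail bound for $\|\eps\|$, however strong, there may be no consistent rule, even for a segment of multiples of the identity. The excess risk of $\wh B$ may be infinite for every $m$ (Theorem~\ref{thm:tails} in Section~\ref{sec:rules}).
\end{enumerate}
The first result isolates the role of boundedness. If the Gaussian coefficients in the Karhunen--Lo\`eve expansion of $\eps$ are replaced by random signs, the covariance and the maps $R_B$ are unchanged and the noise is bounded. Then \eqref{eq:rate} holds on the same class.

The basis $B_0$ is built for the purpose, by rotating disjoint pairs of singular vectors. We make no claim about a particular basis, such as a wavelet basis, and our lower bound holds along a subsequence of sample sizes.

\subsection*{Comparison with existing literature}

The closest results are upper bounds. Besides \cite{source}, the supervised bound for Tikhonov regularization in \cite[Theorem 4.1]{tikhonov} assumes bounded data, and the analysis of learned regularization parameters in \cite{chirinos} uses a bounded loss. Ratti \cite{ratti} allows sub-Gaussian data under stability and growth hypotheses on the reconstruction maps. Our results show that such hypotheses cannot be deduced from the assumptions of \cite{source}. Sub-Gaussian signals are also allowed in dictionary learning \cite{gribonval}, but there the loss is the optimal value of the inner problem, which is much more stable than its minimizer. The lower bounds in \cite{rastogi} concern the recovery of a single unknown, not the learning of a regularizer. We know of no earlier result showing that \eqref{eq:rate} fails for Gaussian noise.

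Arbitrarily slow convergence is classical when the hypothesis class is very large and the distribution is adversarial \cite{devroye}. We borrow from that literature the scheme of assigning one rare event to each of a sequence of sample sizes. In Theorem~\ref{thm:main}, by contrast, the distribution is given and the class has small entropy. The instability of $\ell^1$ minimization for nearly equal columns is also well known \cite{xu}, and bounds for supervised sparse coding impose conditions that exclude it \cite{mehta}. What we add is a mechanism by which this instability attracts every empirical minimizer to a suboptimal operator.

Theorem~\ref{thm:unsup} adapts to our loss the second-moment computation for Gaussian-smoothed empirical measures of Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite[Corollary 1]{goldfeld}. An advantage of unsupervised over supervised learning was observed numerically for Tikhonov regularization in \cite{tikhonov}. Unbounded losses are known to rule out consistency in abstract learning problems \cite{tsir}, and Theorem~\ref{thm:tails} shows that this happens within \eqref{eq:inner}.

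\section{Theoretical results on the inner problem}\label{sec:inner}

We first rewrite \eqref{eq:inner} in the space $X$. Set
\[
M=(\Se^{-1}A)^*\,\Se\,(\Se^{-1}A),\qquad G=M^{1/2},\qquad z=(\Se^{-1}A)^*y .
\]
The operator $M$ is positive, injective and trace-class. We fix an orthonormal basis $(\phi_j)$ of eigenvectors of $G$, which we call \emph{singular vectors}, and let $X_n$ be the closed span of $\{\phi_j:j\ge n\}$. The functional in \eqref{eq:inner} is
\[
J_{B,z}(u)=\tfrac12\|GBu\|^2-\ip{z}{Bu}+\|u\|_1,
\]
and we study it for all $z\in X$. If $\eps$ is Gaussian, the law of $z$ given $x$ is $\mathcal N(Mx,M)$.

By convexity, $u$ minimizes $J_{B,z}$ if and only if $w=B^*(z-MBu)$ satisfies
\begin{equation}\label{eq:kkt}
|w_k|\le1\ \text{ for all }k,\qquad w_k=\sign u_k\ \text{ whenever }u_k\ne0 .
\end{equation}
Since $w\in\ell^2$, minimizers are finitely supported. We write $S_\alpha(t)=\sign(t)(|t|-\alpha)_+$ for soft thresholding. Everything in this section also applies with $\R^N$ in place of $\ell^2$.

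Fix $\kappa>0$ and define
\[
\varrho(z)=\inf\big\{\|h\|^2:\ h\in X,\ \|z-Gh\|<\tfrac1{2\kappa}\big\}.
\]
This function is finite, because $G$ has dense range. It is upper semicontinuous, hence locally bounded.

\begin{lemma}\label{lem:envelope}
If $B$ is admissible and $\|B\|\le\kappa$, then $J_{B,z}$ has a unique minimizer $u_B(z)$, and $\|u_B(z)\|_1\le\varrho(z)$. If $\eps$ is Gaussian, all moments of $\varrho(z)$ are finite.
\end{lemma}

\begin{proof}
If $\|z-Gh\|<\frac1{2\kappa}$, then
\[
J_{B,z}(u)\ge\tfrac12\|GBu\|^2-\|h\|\,\|GBu\|+\tfrac12\|u\|_1\ge\tfrac12\big(\|u\|_1-\|h\|^2\big).
\]
Thus the convex lower semicontinuous functional $J_{B,z}$ is coercive and has a minimizer. The bound follows from $J_{B,z}(0)=0$. Two minimizers have the same image under $GB$ by strict convexity of the squared norm, and they are finitely supported, so they coincide.

Let $\Gamma=\mathcal N(0,M)$, and let $O$ be the open ball of radius $\frac1{2\kappa}$ about $0$, so that $\Gamma(O)>0$. With $\Phi$ the standard normal distribution function, Borell's inequality \cite{borell} reads
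\[
\Gamma\big(O+\{Gh:\|h\|\le t\}\big)\ge\Phi\big(\Phi^{-1}(\Gamma(O))+t\big),\qquad t\ge0 .
\]
On the set on the left we have $\varrho\le t^2$. Hence $\sqrt\varrho$ has Gaussian tails under $\Gamma$. Finally, $\sqrt{\varrho(\zeta+Mx)}\le\sqrt{\varrho(\zeta)}+\|G\|Q_0$ for all $\zeta\in X$.
\end{proof}

The next lemma is a variant of the compactness argument in \cite[Lemma 2.8]{source}. Its limit operator need not be admissible.

\begin{lemma}\label{lem:conv}
Let $B_i$ be admissible with $\|B_i\|\le\kappa$, let $B_i^*h\to B^*h$ for every $h\in X$, and let $z_i\to z$. Every subsequence has a further subsequence along which $u^{(i)}=u_{B_i}(z_i)$ converges in norm to a minimizer $u$ of $J_{B,z}$, and is eventually supported in $\{k:|w_k|=1\}$, where $w=B^*(z-MBu)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:envelope} we may assume that $u^{(i)}\rightharpoonup u$ in $\ell^2$. Then $B_iu^{(i)}\rightharpoonup Bu$. Since $M$ is compact, $B_i^*(z_i-MB_iu^{(i)})\to w$ in norm, and in particular $\|w\|_\infty\le1$. As $w\in\ell^2$, the set $\{k:|w_k|=1\}$ is finite, and outside it $|w_k|$ stays bounded away from $1$. By \eqref{eq:kkt}, this set eventually contains the support of $u^{(i)}$. Hence $u^{(i)}\to u$ in norm, and \eqref{eq:kkt} passes to the limit.
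\end{proof}

In particular, $u_B(z)$ is jointly continuous in $z$ and the admissible operator $B$. Under Gaussian noise, the loss on a compact class is therefore continuous in $B$ and has an integrable envelope. So $B^\star$ and $\wh B$ exist, and $\sup_{\cB}|\wh L-L|\to0$ almost surely by the uniform law of large numbers \cite[Example 19.8]{vdv}. Thus $\wh B$ is consistent.

The last lemma says that two columns with close images under $G$ are rarely active together.

\begin{lemma}\label{lem:slab}
Let $\eps$ be Gaussian. Let $r\ge2$, $b_1,\dots,b_r\in X$, $\sigma\in\{\pm1\}^r$, $R>0$, and
\[
\cA=\Big\{z\in X:\ \exists\, s\in[-R,R]^r\ \text{ with }\ \Big\langle b_k,\,z-M\sum_ls_lb_l\Big\rangle=\sigma_k\ \text{ for all }k\Big\}.
\]
Suppose that the $b_k$ are linearly independent, or else that $r=2$, $\sigma_1=\sigma_2$ and $b_1\ne b_2$. Then $\Prob[z\in\cA]\le R\,\|G(b_1-b_2)\|$.
\end{lemma}

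\begin{proof}
In the second case $\cA$ is empty unless $b_1,b_2$ are independent, so we consider the first. Choose $h=\sum_k\alpha_kb_k$ with $\|Gh\|=1$ and $Gh\perp Gb_k$ for $k\ge2$. For $z\in\cA$,
\[
\ip hz=\sum_k\alpha_k\sigma_k+s_1\ip{Gh}{G(b_1-b_2)} .
\]
This confines $\ip hz$ to a fixed interval of length at most $2R\|G(b_1-b_2)\|$. Given $x$, the variable $\ip hz$ is Gaussian with variance $1$, so its density is less than $\frac12$.
\end{proof}

\section{Empirical risk minimization under Gaussian noise}\label{sec:main}

In this section $\eps$ is Gaussian, and $\varrho$ is defined with $\kappa=2$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold with Gaussian noise. Let $0<a_m\to0$ and $\lambda_1\ge\lambda_2\ge\dots>0$. There exist a unitary $B_0\colon\ell^2\to X$, a compact positive semidefinite $E$ whose $j$-th largest eigenvalue is at most $\min\{\lambda_j,\frac12\}$, and integers $m_1<m_2<\cdots$, such that the following holds for $\cB=\cB(B_0,E)$. If $m=m_k$, then with probability at least $1-2^{-k}$ every $B\in\cB$ satisfies
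\begin{equation}\label{eq:main}
\wh L(B)\le\min_{\cB}\wh L+a_m\quad\Longrightarrow\quad L(B)\ge L(B^\star)+a_m .
\end{equation}
In particular, almost surely, $L(\wh B)-L(B^\star)\ge a_m$ for infinitely many $m$, however the empirical minimizers are selected.
\end{thm}

Since \eqref{eq:main} covers approximate minimizers, the conclusion persists if a penalty with values in $[0,a_m]$ is added to $\wh L$.

The idea is as follows. Take two columns close to $(e\pm f)/\sqrt2$, where $e,f$ are singular vectors and $Gf$ is extremely small. On a fresh datum, the minimizer almost never uses both columns. When it uses one, the reconstruction acquires a spurious component along $f$, which would cancel if the weight were split evenly. A minute perturbation of the two columns can enforce an even split on all $m$ training data. This lowers the empirical risk by an amount that does not shrink with $m$. It is possible only if the two columns have almost the same image under $G$, and we arrange that all such operators are suboptimal.

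Section~\ref{sub:reduction} reduces the theorem to a single inductive step, Proposition~\ref{prop:step}. Section~\ref{sub:pair} constructs the pair of columns, and Section~\ref{sub:proof} proves the proposition.

\subsection{Reduction to one sample size}\label{sub:reduction}

A \emph{design} is a pair $D=(U,E)$. Here $U$ is a linear isometry from $\R^N$ (a \emph{finite} design, $N\ge0$) or from $\ell^2$ (an \emph{infinite} design) onto the closed span of some singular vectors. The operator $E$ acts on the domain of $U$, and is compact and positive semidefinite with $\|E\|\le\frac12$. The class of $D$ consists of the operators
\[
B_T=U(\Id+ETE),\qquad\|T\|\le1 .
\]
They are injective and have norm at most $\frac54$. A design is \emph{$n$-small} if $\Im U\subset X_n$ and $\|E\|\le1/n$.

Designs with orthogonal ranges have a direct sum, and the notation $D\oplus D'$ always includes this orthogonality. The range of a design is invariant under $M$. Hence, if $T$ is block diagonal for a direct sum, both the inner problem and the loss split over the summands.

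\begin{proposition}\label{prop:step}
Let $D^o$ be a finite design, $n_0\ge4$, and $\lambda_1\ge\lambda_2\ge\dots>0$. There is $\gamma>0$ such that, for every $\delta>0$ and all sufficiently large $m$, there exist an integer $n'$ and an $n_0$-small design $D'=(U',E')$ on $\R^{m+2}$, with range orthogonal to that of $D^o$, having the following properties.
\begin{enumerate}
\item The eigenvalues of $E'$ can be listed so that the $j$-th is at most $\lambda_j$.
\item For every infinite $n'$-small design $D''$, with probability at least $1-\delta$, every $B$ in the class of $D^o\oplus D'\oplus D''$ with $\wh L(B)\le\min\wh L+\gamma$ satisfies $L(B)\ge\min L+\gamma$. The minima are over this class.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the empty design, with $n_0=4$ and $m_0=0$. At stage $k$, let $N$ be the dimension of $D^o=D_1\oplus\dots\oplus D_{k-1}$. Apply Proposition~\ref{prop:step} to $D^o$, the integer $n_{k-1}$, the sequence $(\lambda_{N+j})_j$ and $\delta=2^{-k}$. Take $m=m_k>m_{k-1}$ large enough that also $a_{m_k}\le\gamma$. Set $D_k=D'$ and $n_k=\max\{n',n_{k-1}+1\}$.

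The sum $\bigoplus_kD_k$ is a design with the required eigenvalue bounds. For every $k$, its tail $\bigoplus_{l>k}D_l$ is infinite and $n_k$-small. This gives \eqref{eq:main} for its class. To obtain a unitary $B_0$, append the unused singular vectors as further columns, extend $E$ by zero, and relabel the columns by $\N$. This changes the loss by a term independent of $T$, so \eqref{eq:main} is unaffected. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{A pair of nearly indistinguishable columns}\label{sub:pair}

Fix $D^o=(U^o,E^o)$, of dimension $N$, and let $\Pi^o$ be the orthogonal projection onto its range. Fix a singular vector $e\in X_{n_0}$ with $\Pi^oe=0$, and write $Ge=ge$. For $\beta>0$ define
\[
\tau_\beta=g^{-2}S_{1/\beta}(\ip ze),\qquad \psi_\beta=\beta^{-2}\tau_\beta^2-2\ip xe\,\tau_\beta .
\]
Thus $\tau_\beta$ is the minimizer of $\tau\mapsto\frac12g^2\tau^2-\ip ze\tau+|\tau|/\beta$. For $\beta\in[\frac12,1]$, it is $4g^{-2}$-Lipschitz in $\beta$ and bounded by $g^{-2}|\ip ze|$. So $\beta\mapsto\E\psi_\beta$ has a Lipschitz constant $\Lambda>0$ on this interval. Moreover,
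\[
\E[\beta^{-2}\tau_\beta^2]\ge h_0:=\E\tau_{1/2}^2>0,\qquad \beta\in[\tfrac12,1].
\]
The positivity of $h_0$, however small $g$ is, comes from the unboundedness of the noise.

Choose a unit vector $v\in\R^2$, close to $(1,-1)/\sqrt2$, such that
\[
v_1\ge\tfrac12,\qquad v_2\le-\tfrac12,\qquad 0<v_1+v_2\le\frac{h_0}{4\Lambda}.
\]
Write $V_\mu=\Id+\mu\,v\otimes v$ and $\mathbf 1=(1,1)$. For $\mu\in[0,\frac14]$, define a unit vector $p_\mu\in\R^2$ and positive numbers $\beta_\mu,\beta'_\mu$ by
\[
V_\mu p_\mu=\beta_\mu\mathbf 1,\qquad \beta'_\mu=\|p_\mu\|_\infty .
\]
Both numbers lie in $[1/\sqrt2,1]$. We have $\ip v{p_\mu}=\beta_\mu(v_1+v_2)/(1+\mu)>0$, and hence
\begin{equation}\label{eq:betas}
|\beta_\mu-\beta'_\mu|\le\|V_\mu p_\mu-p_\mu\|_\infty\le\mu\ip v{p_\mu}\le\frac{\mu h_0}{4\Lambda}.
\end{equation}
Let $q_\mu$ be a unit vector orthogonal to $p_\mu$. For a singular vector $f\ne e$, let $D_{\mu,f}$ be the design on $\R^2$ with
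\[
U s=\ip{p_\mu}{s}\,e+\ip{q_\mu}{s}\,f,\qquad E=\sqrt\mu\;v\otimes v .
\]
A \emph{$(\mu,n)$-design} is a sum $D^o\oplus D_{\mu,f}\oplus D^r$, where $f\in X_n$ and $D^r$ is infinite and $n$-small. For such a design and a contraction $T$, we use the following notation.
\begin{itemize}
\item The minimizer is $u_{B_T}(z)=u=(u^o,s,u^r)\in\R^N\oplus\R^2\oplus\ell^2$. The two middle columns of $B_T$ are $b_1,b_2$, and $v$ is identified with $(0,v,0)$.
\item $T^o$ is the compression of $T$ to $\R^N$, extended by zero when necessary.
\item $H_T(x,z)=\|B_Tu\|^2-2\ip{B_Tu}{x}$ is the loss minus $\|x\|^2$. We write $H^o_T(x,z)$ for the same quantity computed from the inner problem of $U^o(\Id+E^oT^oE^o)$ on $\R^N$.
\end{itemize}
By Lemma~\ref{lem:envelope}, the quantities $|H_T|$, $|H^o_T|$ and $\|s\|_1^2$ are bounded by the integrable function $4\varrho^2+4Q_0\varrho$, for all designs and all $T$.

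The middle component of $B_T^*e$ is $V_{t\mu}p_\mu$ with $t=\ip{Tv}v$. Since $V_{t\mu}p_\mu=\beta_\mu\mathbf 1-(1-t)\mu\ip v{p_\mu}v$,
\begin{equation}\label{eq:tie}
\ip{e}{b_1-b_2}=-\big(1-\ip{Tv}{v}\big)\,\mu\,\ip{v}{p_\mu}\,(v_1-v_2).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $(U_i,E_i)$ be $(\mu_i,n_i)$-designs and let $T_i$ be contractions. Suppose that $n_i\to\infty$, $\mu_i\to\mu$, $T_i^o\to T^o$ and, for some $t\in\{0,1\}$,
\begin{equation}\label{eq:blocks}
E_iT_iE_i\ \to\ E^oT^oE^o\oplus t\mu\,v\otimes v\oplus0\qquad\text{in norm.}
\end{equation}
Put $c=V_{t\mu}p_\mu$ and $\beta=\|c\|_\infty$. Then $G(b^{(i)}_1-b^{(i)}_2)\to g(c_1-c_2)e$. Moreover, for fixed $(x,z)$:
\begin{enumerate}
\item the component $u^r$ of the minimizer vanishes for large $i$, and so does $u^o$ if $\|\Pi^oz\|\le\frac12$;
\item every subsequence has a further subsequence along which $s^{(i)}\to s$, where
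\[
\ip cs=\tau_\beta,\qquad\|s\|_1=|\tau_\beta|/\beta,\qquad H_{T_i}-H^o_{T_i}\to\|V_{t\mu}s\|^2-2\ip xe\,\tau_\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n_i\to\infty$, we have $U_i^*h\to((U^o)^*h,\ip hep_\mu,0)$ for all $h\in X$. Hence $B_{T_i}^*h\to B^*h$, where
\[
Bu=B^ou^o+\ip cs\,e,\qquad B^o=U^o(\Id+E^oT^oE^o).
\]
In particular $b^{(i)}_k\rightharpoonup c_ke$, and the first claim follows from the compactness of $G$.

We now apply Lemma~\ref{lem:conv}. The limit functional splits as
\[
J_{B,z}(u)=J_{B^o,z}(u^o)+\Big(\tfrac12g^2\ip cs^2-\ip ze\ip cs+\|s\|_1\Big)+\|u^r\|_1 .
\]
The least value of $\|s\|_1$ subject to $\ip cs=\tau$ is $|\tau|/\beta$. So every minimizer has $u^o=u_{B^o}(z)$, $\ip cs=\tau_\beta$, $\|s\|_1=|\tau_\beta|/\beta$ and $u^r=0$. The last component of $w=B^*(z-MBu)$ is zero. If $\|\Pi^oz\|\le\frac12$, then $\|(B^o)^*z\|\le\frac58$, so $u^o=0$ and the first component of $w$ has norm at most $\frac58$. The support statement of Lemma~\ref{lem:conv} gives assertion 1 along a subsequence of any subsequence, and therefore along the whole sequence.

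Finally, $U_i$ is an isometry, so
\[
H_{T_i}=\|(\Id+E_iT_iE_i)u^{(i)}\|^2-2\ip{u^{(i)}}{B_{T_i}^*x}.
\]
When $u^{(i)}\to u$, this converges to $H^o_{T^o}+\|V_{t\mu}s\|^2-2\ip xe\tau_\beta$. Also $H^o_{T_i}\to H^o_{T^o}$ by continuity.
\end{proof}

\subsection{Proof of the inductive step}\label{sub:proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
We write $\wh\Prob$ and $\wh\E$ for averages over the sample $(x_j,z_j)_{j\le m}$. The order of the choices matters: first $\mu$, then $m$, and only at the end $f$.

\medskip\noindent\textit{Step 1: an uneven split increases the loss.}
For $n\ge4$, let $\cD_n$ be the family of all $(\mu,n)$-designs with $\mu\le1/n$. These families decrease with $n$. Put $\tau=\tau_{1/\sqrt2}$ and
\begin{equation}\label{eq:Delta}
\Delta_n(x,z)=\sup_{\cD_n,\ \|T\|\le1}\Big|H_T-H^o_T-\big(\tau^2-2\ip xe\tau\big)-\tfrac12(s_1-s_2)^2\Big| .
\end{equation}
This is a supremum of continuous functions, so it is measurable. The set
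\[
\Omega=\{z:\ \|\Pi^oz\|\le\tfrac12,\ 1\le\tau\le2\}
\]
has probability $\theta>0$, since $(\Pi^oz,\ip ze)$ is a nondegenerate finite-dimensional Gaussian given $x$. Let $\Omega_n$ be the closed set of those $z\in\Omega$ for which
\begin{equation}\label{eq:Omegan}
u^o=0,\qquad u^r=0,\qquad1\le s_1+s_2\le3
\end{equation}
for all designs in $\cD_n$ and all contractions $T$. These sets increase with $n$.

Consider any designs in $\cD_{n_i}$, with $n_i\to\infty$, and any contractions $T_i$. Then $E_i\to E^o\oplus0\oplus0$ in norm. Along a subsequence on which $T_i^o$ converges, Lemma~\ref{lem:limit} applies with $\mu=0$ and $c=\mathbf 1/\sqrt2$. The limit points $s$ satisfy
\[
s_1+s_2=\sqrt2\,\tau,\qquad \|s\|^2=\tau^2+\tfrac12(s_1-s_2)^2,
\]
and $\sqrt2\,\tau\in(1,3)$ on $\Omega$. As the sequences were arbitrary, it follows that $\Delta_n\to0$ pointwise, that $\bigcup_n\Omega_n=\Omega$, and that $\sup_{\cD_n,T}\|G(b_1-b_2)\|\to0$. By dominated convergence we can fix $n_1\ge n_0$ with
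\begin{equation}\label{eq:n1}
\Prob[\Omega_{n_1}]-4\,\E\Delta_{n_1}>\tfrac34\theta,\qquad\sup_{\cD_{n_1},T}\|G(b_1-b_2)\|\le\tfrac18\theta .
\end{equation}
From now on, we fix $\mu>0$ with $\sqrt\mu\le\min\{\lambda_1,1/n_1\}$, and set $\gamma=\frac18\min\{\mu h_0,\theta\}$.

\medskip\noindent\textit{Step 2: operators with $Gb_1\approx Gb_2$ are suboptimal.}
We claim that there are $\eta>0$ and $n_2\ge n_1$ such that, for every $(\mu,n_2)$-design and every contraction $T$,
\begin{equation}\label{eq:gap}
\|G(b_1-b_2)\|<\eta\quad\Longrightarrow\quad L(B_T)\ge L(B_{T^o})+\gamma .
\end{equation}
Otherwise there are $(\mu,n_i)$-designs with $n_i\to\infty$, and contractions $T_i$, such that
\[
\|G(b^{(i)}_1-b^{(i)}_2)\|\le2^{-i},\qquad L(B_{T_i})-L(B_{T_i^o})<\gamma .
\]
We may assume that $T_i^o$ converges. By \eqref{eq:tie}, $\ip{T_iv}v\to1$. Both $\|T_iv-v\|^2$ and $\|T_i^*v-v\|^2$ are at most $2-2\ip{T_iv}v$. So the blocks of $T_i$ that couple $v$ with $\R^N$ tend to zero, and \eqref{eq:blocks} holds with $t=1$. In this case $\beta=\beta_\mu$.

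Fix $R\in\N$, and consider the event that $\varrho(z)\le R$ and that the $i$-th minimizer has $u^r=0$ and $s_1s_2\ne0$. There are at most $3^{N+2}$ possible sign patterns. By \eqref{eq:kkt} and Lemma~\ref{lem:slab}, applied to the active columns, this event has probability at most $3^{N+2}R\,2^{-i}$. The Borel--Cantelli lemma and assertion 1 of Lemma~\ref{lem:limit} show that, almost surely, $s_1^{(i)}s_2^{(i)}=0$ for all large $i$.

Every limit point $s$ therefore has at most one nonzero entry. The columns of $V_\mu$ have squared norm $1+(2\mu+\mu^2)v_k^2\ge1+\mu/2$. Hence $\|V_\mu s\|^2\ge(1+\mu/2)\|s\|_1^2$, and almost surely
\[
\liminf_i\,(H_{T_i}-H^o_{T_i})\ge\psi_{\beta_\mu}+\frac\mu2\,\beta_\mu^{-2}\tau_{\beta_\mu}^2 .
\]
The contractions $T_i^o$ satisfy \eqref{eq:blocks} with $t=0$, for which $\beta=\beta'_\mu$. Since $\|s\|\le\|s\|_1$, Lemma~\ref{lem:limit} gives
\[
\limsup_i\,(H_{T^o_i}-H^o_{T_i})\le\psi_{\beta'_\mu}.
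\]
We subtract and apply Fatou's lemma, using the integrable envelope. By \eqref{eq:betas},
\[
\liminf_i\big(L(B_{T_i})-L(B_{T_i^o})\big)\ge\frac{\mu h_0}2-\Lambda|\beta_\mu-\beta'_\mu|\ge\frac{\mu h_0}4\ge2\gamma .
\]
This contradiction proves \eqref{eq:gap}.

\medskip\noindent\textit{Step 3: choice of the sample size.}
For $b=(b_1,b_2)\in X^2$, let $\cA(b)$ be the set of Lemma~\ref{lem:slab} with $r=R=2$ and $\sigma=(1,1)$. Let
\[
\mathcal K=\big\{b\in X^2:\ \|b_1\|,\|b_2\|\le2,\quad\eta\le\|G(b_1-b_2)\|\le\theta/8\big\}.
\]
Since $G$ is compact, $\mathcal K$ is compact and metrizable in the weak topology, and $\{(b,z):z\in\cA(b)\}$ is closed in $\mathcal K\times X$. By Lemma~\ref{lem:slab}, $\Prob[\cA(b)]\le\theta/4$ for $b\in\mathcal K$.

We use Wald's covering argument \cite{wald}. The union of the sets $\cA(b')$, over $b'$ in a closed ball of $\mathcal K$ about $b$, is closed. It decreases to $\cA(b)$ as the radius tends to zero, so it has probability at most $\theta/3$ for a small radius. By compactness, there are finitely many closed sets $\cA_1,\dots,\cA_J$, each of probability at most $\theta/3$, such that every $\cA(b)$ with $b\in\mathcal K$ lies in one of them.

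By \eqref{eq:n1} and the law of large numbers, for all sufficiently large $m$ the event
\begin{equation}\label{eq:lln}
\wh\Prob[\Omega_{n_1}]-4\,\wh\E\Delta_{n_1}>\tfrac34\theta,\qquad\max_{l\le J}\wh\Prob[\cA_l]\le\tfrac12\theta
\end{equation}
has probability at least $1-\delta/2$. Fix any such $m$. This event involves neither $f$ nor $D^r$, which we are still free to choose.

\medskip\noindent\textit{Step 4: an even split on the whole sample.}
Choose distinct singular vectors $\varphi_1,\dots,\varphi_m\in X_{n_2}$, orthogonal to $e$ and to $\Im U^o$. Let $W\colon\R^m\to X$ be the isometry with these columns, and let $Z_{jl}=\ip{z_j}{\varphi_l}$. The matrix $Z$ has a density on $\R^{m\times m}$, and the projection of each $z_j$ onto $X_n$ tends to zero as $n\to\infty$. Taking the $\varphi_l$ of sufficiently large index, we obtain, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:Z}
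Z\text{ is invertible},\qquad\max_{j,l}|Z_{jl}|\le\tfrac12 .
\end{equation}
Set $\nu=\min\{\lambda_{m+1},1/n_2\}$ and $D'=D_{\mu,f}\oplus(W,\nu\Id)$. We show that, for every sample satisfying \eqref{eq:Z} and every $f$ of sufficiently large index,
\begin{equation}\label{eq:split}
\begin{gathered}
\text{there is a contraction $T'$ on $\R^2\oplus\R^m$ for which the minimizers}\\
\text{of the inner problem of $D'$ at $z_1,\dots,z_m$ all satisfy $s_1=s_2$.}
\end{gathered}
\end{equation}

For $\omega\in\R^m$ with $\|\omega\|\le1$, put $t=\sqrt{1-\|\omega\|^2}$ and $T'(s,\xi)=\ip vs\,(tv,\omega)$. This is a contraction. The columns of $B_{T'}$ are $\varphi_1,\dots,\varphi_m$ and
\[
b_k=c_ke+d_kf+\sqrt\mu\,\nu\,v_kW\omega\quad(k=1,2),\qquad c=V_{t\mu}p_\mu,\quad d=V_{t\mu}q_\mu .
\]
Let $\bar b=(b_1+b_2)/2$. Since $c_k\ge\beta_\mu-\mu>\frac14$, we have $\|G\bar b\|\ge g/4$. The numbers
\[
\alpha_j=\frac{S_1(\ip{\bar b}{z_j})}{\|G\bar b\|^2}
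\]
are therefore continuous in $\omega$, and bounded uniformly in $\omega$ and $f$. We want $s_1=s_2=\alpha_j/2$, $\xi=0$ to be the minimizer at $z_j$. Its image under $B_{T'}$ is $\alpha_j\bar b$. The number $\ip{\bar b}{z_j-\alpha_jM\bar b}$ lies in $[-1,1]$, and equals $\sign\alpha_j$ if $\alpha_j\ne0$. So \eqref{eq:kkt} holds provided that, for all $j,l\le m$,
\begin{equation}\label{eq:system}
\ip{b_1-b_2}{z_j-\alpha_jM\bar b}=0,\qquad|Z_{jl}-\alpha_j\ip{M\varphi_l}{\bar b}|\le1 .
\end{equation}

Below, constants may depend on the sample, but not on $\omega$ or $f$. We have $\ip{M\varphi_l}{\bar b}=O(\|\omega\|)$, so by \eqref{eq:Z} the inequalities in \eqref{eq:system} hold for small $\omega$. By \eqref{eq:tie}, $c_1-c_2=O(\|\omega\|^2)$. Since $e$, $f$ and the $\varphi_l$ are orthogonal eigenvectors of $M$,
\begin{align*}
\ip{b_1-b_2}{z_j}&=\sqrt\mu\,\nu\,(v_1-v_2)(Z\omega)_j+O\big(\|\omega\|^2+|\ip f{z_j}|\big),\\
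\ip{b_1-b_2}{M\bar b}&=O\big(\|\omega\|^2+\|Gf\|^2\big).
\end{align*}
As $Z$ is invertible, the equations in \eqref{eq:system} take the form $\omega=F_f(\omega)$, where $F_f$ is continuous and
\[
\|F_f(\omega)\|\le C\big(\|\omega\|^2+\epsilon_f\big),\qquad\epsilon_f=\|Gf\|^2+\max_j|\ip f{z_j}| .
\]
Take $0<r\le\min\{1,\frac1{2C}\}$ so small that the inequalities in \eqref{eq:system} hold for $\|\omega\|\le r$. If the index of $f$ is large enough, then $\epsilon_f\le r^2$, and $F_f$ maps the closed ball of radius $r$ into itself. Brouwer's fixed point theorem gives a solution of \eqref{eq:system}, which proves \eqref{eq:split}.

The index required depends on the sample, but it is finite on the event \eqref{eq:Z}. We can thus fix one singular vector $f\in X_{n_2}$, different from all those used so far, for which \eqref{eq:split} holds with probability at least $1-\delta/2$. The design $D'$ is $n_0$-small. Its eigenvalues are $\sqrt\mu$, then $\nu$ repeated $m$ times, then $0$. This proves assertion 1.

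\medskip\noindent\textit{Step 5: conclusion.}
Let $n'=n_2$, and let $D''$ be infinite and $n_2$-small. Then $D^o\oplus D'\oplus D''$ is a $(\mu,n_2)$-design, and belongs to $\cD_{n_1}$. With probability at least $1-\delta$, both \eqref{eq:lln} and \eqref{eq:split} hold. On this event, let $T$ be a contraction with $\wh L(B_T)\le\min\wh L+\gamma$, and let $s$ and $b=(b_1,b_2)$ refer to $B_T$.

We compare $T$ with the contraction $\wt T=T^o\oplus T'\oplus0$. The inner problem for $\wt T$ splits, so its two middle coefficients are equal at every $z_j$. Moreover, $H^o_{\wt T}=H^o_T$. By \eqref{eq:Delta},
\[
\gamma\ge\wh L(B_T)-\wh L(B_{\wt T})\ge\tfrac12\wh\E(s_1-s_2)^2-2\,\wh\E\Delta_{n_1}.
\]
If $z\in\Omega_{n_1}$ and $|s_1-s_2|<1$, then \eqref{eq:Omegan} shows that $s_1,s_2\in(0,2)$ and that all other coefficients vanish. Hence $z\in\cA(b)$, by \eqref{eq:kkt}. It follows that
\[
\wh\Prob[\cA(b)]\ge\wh\Prob[\Omega_{n_1}]-\wh\E(s_1-s_2)^2\ge\wh\Prob[\Omega_{n_1}]-4\,\wh\E\Delta_{n_1}-2\gamma>\tfrac12\theta .
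\]
By \eqref{eq:lln}, $b\notin\mathcal K$. In view of \eqref{eq:n1}, this forces $\|G(b_1-b_2)\|<\eta$. Now \eqref{eq:gap} gives $L(B_T)\ge L(B_{T^o})+\gamma\ge\min L+\gamma$.
\end{proof}

\section{On the choice of the learning rule}\label{sec:rules}

We now ask whether another rule can do better than $\wh B$. The answer depends on what is known about the noise.

\subsection{Averaging over Gaussian noise}

A centered Gaussian law is determined by $\Se$. The ground truths alone therefore determine the averaged risk
\[
\wt L(B)=\frac1m\sum_{j=1}^m\E_\eps\|R_B(Ax_j+\eps)-x_j\|^2 .
\]

\begin{thm}\label{thm:unsup}
Let Assumption~\ref{ass} hold with Gaussian noise, and let $\kappa>0$. There is a constant $C=C(A,\Se,Q_0,\kappa)$ such that, for all $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L(B)-L(B')\le\wt L(B)-\wt L(B')+C\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m}
\]
for all admissible $B,B'$ of norm at most $\kappa$. In particular, the last term bounds the excess risk of a minimizer of $\wt L$ over any class of such operators.
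\end{thm}

\begin{proof}
By the Cameron--Martin formula \cite{bogachev}, the law $\mathcal N(Mx,M)$ has density
\[
\rho_x(z)=\exp\big(\ip zx-\tfrac12\|Gx\|^2\big)
\]
with respect to $\Gamma=\mathcal N(0,M)$, and $\int\rho_x^2\,d\Gamma=e^{\|Gx\|^2}$. In the Hilbert space $L^2(\Gamma;\R\oplus X)$, consider
\[
\Psi_x(z)=\rho_x(z)\,(1,x),\qquad\Theta_B(z)=\big(\|Bu_B(z)\|^2,\,-2Bu_B(z)\big).
\]
Then
\[
\E_\eps\|R_B(Ax+\eps)-x\|^2=\|x\|^2+\ip{\Theta_B}{\Psi_x}.
\]
By Lemma~\ref{lem:envelope},
\[
\|\Theta_B\|^2\le C_1^2:=\int(\kappa^4\varrho^4+4\kappa^2\varrho^2)\,d\Gamma<\infty,\qquad
\|\Psi_x\|^2\le C_2^2:=(1+Q_0^2)\,e^{\|G\|^2Q_0^2}.
\]
Let $\Xi=\|\frac1m\sum_j\Psi_{x_j}-\E\Psi_x\|$. The quantities $L(B)-L(B')$ and $\wt L(B)-\wt L(B')$ differ by at most $2C_1\Xi$. By independence, $\E\Xi\le C_2/\sqrt m$. Changing one $x_j$ changes $\Xi$ by at most $2C_2/m$. The bounded differences inequality then gives $\Xi\le C_2(1+\sqrt{2\log(1/\delta)})/\sqrt m$ with probability at least $1-\delta$.
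\end{proof}

The exponent $\frac12$ is optimal in general, by the usual two-point argument. For $\alpha\in\{1,2\}$, let $B_\alpha$ have columns $\alpha\phi_1,\phi_2,\phi_3,\dots$. Let $x=Q_0\phi_1$ with probability $p$, and $x=0$ otherwise. The larger threshold, that of $B_1$, is strictly better at $x=0$. It is strictly worse at $x=Q_0\phi_1$ if $Q_0$ is large. Thus $L(B_1)-L(B_2)=c(p-p_0)$ for some $c>0$ and $p_0\in(0,1)$. For small $c'>0$, the laws of the sample for $p=p_0\pm c'm^{-1/2}$ are within $\frac12$ in total variation. Under one of them, any rule that selects $B_1$ or $B_2$ has excess risk $cc'm^{-1/2}$ with probability at least $\frac14$.

Theorem~\ref{thm:unsup} has two limitations. Its constant grows exponentially with the signal-to-noise ratio. It also treats the Gaussian expectation as exact. Indeed, for deterministic $x$, the empirical risk is a Monte Carlo approximation of $\wt L$, and Theorem~\ref{thm:main} applies to that approximation.

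\subsection{Noise with arbitrarily light tails}

In \cite{source} the law of the noise is unknown, apart from its covariance. In this model, boundedness cannot be relaxed to any positive bound on the tail of $\|\eps\|$.

\begin{thm}\label{thm:tails}
Let $\vartheta\colon[0,\infty)\to(0,1]$ be nonincreasing, let $X=Y=\ell^2$, and let $\cB=\{\alpha^{-1}\Id:\frac12\le\alpha\le1\}$. There exist $A$, $\Se$, a deterministic $x$, and a family of noise laws with covariance $\Se$, each satisfying Assumption~\ref{ass}, $\min_{\cB}L<\infty$ and
\[
\Prob[\|\eps\|>t]\le\vartheta(t),\qquad t\ge0,
\]
such that:
\begin{enumerate}
\item for some law in the family, almost surely $L(\wh B)=\infty$ for every $m$;
\item for every learning rule with values in $\cB$, there is a law in the family for which its excess risk does not tend to zero in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(e_k)$ be the canonical basis, and put
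\[
\pi_k=2^{-k-2}\vartheta(k),\qquad A=\operatorname{diag}(k\pi_k),\qquad\Se=\operatorname{diag}(k^2\pi_k),\qquad x=2e_1/\pi_1 .
\]
Then $\Se^{-1}A=\operatorname{diag}(1/k)$ is compact, and $M=\operatorname{diag}(\pi_k)$. The family is indexed by the nondecreasing sequences $h=(h_k)$ in $[\frac12,1]$ with $h_1=\frac12$. The noise takes each of the values $\pm kh_ke_k$ with probability $\pi_k/(2h_k^2)$, and is zero otherwise. It is centered with covariance $\Se$, and
\[
\Prob[\|\eps\|>t]\le4\sum_{k>t}\pi_k\le\vartheta(t).
\]

We have $z=2e_1+\zeta$, where $\zeta_k=\eps_k/k\in\{0,\pm h_k\}$. For $B=\alpha^{-1}\Id$, the $k$-th coordinate of $R_B(y)$ is $S_\alpha(z_k)/\pi_k$. Since $z_1>\alpha$,
\begin{equation}\label{eq:losstail}
\|R_B(y)-x\|^2=\frac{(\alpha-\zeta_1)^2}{\pi_1^2}+\sum_{k\ge2}\frac{(|\zeta_k|-\alpha)_+^2}{\pi_k^2},
\end{equation}
and therefore
\[
L(B)=\frac{\alpha^2+\pi_1}{\pi_1^2}+\sum_{k\ge2}\frac{(h_k-\alpha)_+^2}{h_k^2\,\pi_k}.
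\]
Let $h_\infty=\lim_kh_k$. The excess risk is infinite for $\alpha<h_\infty$, and equals $(\alpha^2-h_\infty^2)/\pi_1^2$ for $\alpha\ge h_\infty$.

For assertion 1, take $h$ strictly increasing. Let $\bar h$ be the maximum of $\frac12$ and all the values $|\zeta_k|$ that occur in the sample. Each observation has at most one nonzero $\zeta_k$, so $\bar h<h_\infty$. By \eqref{eq:losstail}, $\wh L$ is strictly increasing in $\alpha$ on $[\bar h,1]$. Hence every empirical minimizer has $\alpha\le\bar h<h_\infty$.

For assertion 2, suppose that a rule $(\alpha_m)$ is consistent for every $h$. We define sequences $h^{(i)}$ that are eventually equal to $1-2^{-i}$, starting from $h^{(1)}\equiv\frac12$ and $m_0=k_0=0$. Under $h^{(i)}$, consistency implies $\alpha_m\to1-2^{-i}$ in probability. Choose $m_i>m_{i-1}$, and then $k_i>k_{i-1}$, such that
\[
\Prob_{h^{(i)}}[\alpha_{m_i}<1]\ge\tfrac34,\qquad4m_i\sum_{k>k_i}\pi_k\le\tfrac14 .
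\]
Let $h^{(i+1)}$ agree with $h^{(i)}$ up to index $k_i$, and equal $1-2^{-i-1}$ afterwards.

The limiting sequence $h$ has $h_\infty=1$, and agrees with $h^{(i)}$ up to index $k_i$. The noise laws for $h$ and $h^{(i)}$ are within $4\sum_{k>k_i}\pi_k$ in total variation, so the laws of $m_i$ observations are within $\frac14$. Under $h$, for every $i$, we thus have $\alpha_{m_i}<1$ with probability at least $\frac12$. On this event the excess risk is infinite, which contradicts consistency.
\end{proof}

\end{document}
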